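# On the Optimal Strength of Adaptive Weighting in Flow Map Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow maps are trained by regression on stop gradient targets, and each residual $r$ is usually reweighted by $(|r|^2+c)^{-p}$. Ablations favor exponents between $1/2$ and $1$. Existing theory shows that $p\ge1/2$ bounds the updates, but it proves convergence only under a hypothesis on the training trajectory, and it gives no upper limit on $p$. We determine the worst-case training time for every exponent. Consider functional gradient descent with a finite-difference target of relative step $\alpha$, where up to $C$ steps receive corrupted targets. With the best $c$ and the best learning rate schedule, the number of steps needed to halve the error is

$$\Theta\big(\alpha^{-1}+C\,\alpha^{-\gamma(p)}\big),\qquad \gamma(p)=\max\Big\{1-p,\ \frac12,\ 1-\frac1{2p}\Big\},$$

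for every velocity field in every dimension $d\ge2$. No nonincreasing weight function improves on the exponent $1/2$. The optimal exponents are therefore exactly $1/2\le p\le1$. The same law holds without corruption when the update size is capped. It also holds for the original MeanFlow target with shared parameters, when the weight is computed from the global residual norm. The upper bounds come from a geometric convergence theorem for per-sample weights, which assumes nothing about the training trajectory and also covers training from scratch.

## 1 Introduction

Flow matching generates data by integrating a learned velocity field (Lipman et al., 2023). Consistency models and flow maps learn the solution of this differential equation directly, so that one network evaluation produces a sample (Song et al., 2023; Boffi et al., 2025; Geng et al., 2025). Their regression targets depend on the model being trained, and successful recipes downweight large residuals. Song and Dhariwal (2024) use a pseudo-Huber loss, which corresponds to $p=1/2$. MeanFlow and $\alpha$-Flow use $p=1$ (Geng et al., 2025; Zhang et al., 2025).

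Nath et al. (2026) asked why this reweighting is needed. They proved that the functional gradient flow of MeanFlow converges, while gradient descent can diverge. For a weight computed from the global norm of the residual, they showed that $p\ge1/2$ gives bounded updates. They also showed that $p=1$ reaches a neighborhood of the solution, provided the squared residual grows at most linearly during training. In their experiments, one-step sample quality is best for $p\in[1/2,1]$ and degrades on both sides.

*It has remained unknown whether weighted training converges without such a proviso, and why there should be an interval of good exponents.* Boundedness of the update cannot explain the interval, since it holds for every $p\ge1/2$.

**Contributions.** We answer both questions with matching upper and lower bounds.

1. **Convergence with per-sample weights.** With finite-difference targets, weighted functional gradient descent converges geometrically from every bounded initial error (Theorem 1). The limit is exact for an exact teacher, and has error $O(\alpha)$ when training from scratch.
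2. **The optimal exponents.** We find the worst-case training time for every $p$, and the best time over all nonincreasing weights. They agree up to constants if and only if $1/2\le p\le1$ (Theorem 2).
3. **Shared parameters.** The same characterization holds for the global normalization of Nath et al. in parametrized models, including with the exact MeanFlow target (Theorem 3). Two counterexamples explain the choice of these settings (Proposition 1).

**Organization.** Section 2 recalls the training targets. Section 3 states the results, Section 4 discusses related work, and Section 5 compares the theory with published experiments. All proofs are in Appendix A.

## 2 Background and preliminaries

**Flow maps.** Let $v(x,s)$ be a velocity field on $\mathbb R^d$ with a globally defined flow $\Phi^\star(x,s,t)$ from time $s$ to time $t$. Let $p_s$ be the image of $p_0=\mathcal N(0,I)$ at time $s$. In flow matching, $x_s=(1-s)x_0+sx_1$ interpolates between independent noise and data, and $v(x,s)=\mathbb E[x_1-x_0\mid x_s=x]$.

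We write $z=(x,s,t)$ and $h=t-s$. A flow map is parametrized by its average velocity, $\Phi(z)=x+h\,u(z)$. The true average velocity is $u^\star$, and the error is $e=u-u^\star$. With $D_v=\partial_s+v\cdot\nabla_x$, the Eulerian identity reads $D_v\Phi^\star=0$.

**Stop gradient targets.** MeanFlow moves $u$ against the residual

$$r^{\rm MF}=u-v-hD_vu=-D_v\Phi=e-hD_ve. \tag{1}$$

The $\alpha$-Flow target of Zhang et al. (2025) replaces the derivative by a finite difference. Given $\alpha\in(0,1/2]$ and a velocity estimate $V$, its residual is

$$r=\frac{u(z)-\alpha V-(1-\alpha)u(z')}{\alpha},\qquad z'=(x+\alpha hV,\ s+\alpha h,\ t). \tag{2}$$

For $V=v$ and smooth $u$, this tends to (1) as $\alpha\to0$. We consider two choices of $V$.

- *Exact teacher:* $V=u^\star(x,s,s+\alpha h)$, which is one short step of the true flow.
- *From scratch:* $V=(x_1-x)/(1-s)$, where $x_1$ is drawn given $x_s=x$.

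Let $r^\star$ be the residual (2) of $u^\star$. It vanishes for the exact teacher. In general,

$$r=q+r^\star,\qquad q=\frac{e(z)-(1-\alpha)e(z')}{\alpha}. \tag{3}$$

**Adaptive weighting.** Each sample's update is multiplied by $w(|r|)$, where

$$w(m)=(1+m^2/c)^{-p},\qquad c>0,\quad p\ge0. \tag{4}$$

This is the usual weight with the factor $c^{-p}$ absorbed into the learning rate. Throughout, $\gamma(p)$ equals $1-p$ on $[0,1/2]$, equals $1/2$ on $[1/2,1]$, and equals $1-1/(2p)$ on $[1,\infty)$.

## 3 Theoretical analysis of adaptive weighting

### 3.1 Setting

**Functional gradient descent.** As in Nath et al. (2026), we first treat $u$ as a free function and use exact gradients. The domain is $\mathcal Z=\mathcal X\times\{0\le s<t\le\bar t\}$, with $\bar t\le1$, and it is closed under $z\mapsto z'$. For the exact teacher we take $\mathcal X=\mathbb R^d$. Fields are Borel, and $\|\cdot\|_\infty$ is the supremum of the Euclidean norm over $\mathcal Z$.

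A *weighting* is a sequence of continuous nonincreasing functions $\kappa_k:[0,\infty)\to[0,\infty)$, fixed before training. With $r_k$ the residual (2) of $u_k$, it defines the iteration

$$u_{k+1}(z)=u_k(z)-\rho(z)\,\mathbb E\big[\kappa_k(|r_k|)\,r_k\mid z\big]. \tag{5}$$

The sampling weight satisfies $0<\rho_{\min}\le\rho\le1$. Taking the gradient in $L^2$ of the sampling distribution gives $\rho\equiv1$. A *$p$-weighting* has $\kappa_k=\eta_kw$, with $w$ as in (4), any fixed $c$, and any learning rates $\eta_k\ge0$.

**Spikes and sensitivity.** Fix $R>0$ with $\|e_0\|_\infty\le R$. An error of this size gives $|q|\le M:=2R/\alpha$. We call a step a *spike* if $r_k$ in (5) is replaced by an arbitrary field of norm at most $M$. Equivalently, the target may lie anywhere within $2R$ of the prediction. The other steps are *clean*. The largest move that a spike can cause at step $k$ is at most the *sensitivity*

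$$B_k=\max_{0\le m\le M}\ m\,\kappa_k(m).$$

### 3.2 Convergence with per-sample weights

Our only assumption concerns the residual of the true flow map.

**Assumption 1 (Noise and bias of the target).** For every $z\in\mathcal Z$, we have $|r^\star|\le\sigma$ almost surely and $|\mathbb E[r^\star\mid z]|\le b$.

The exact teacher has $\sigma=b=0$. For training from scratch, let $\mathcal X$ be any closed ball containing the support of the data, and let $\bar t<1$. Then $\sigma=O(1)$ and $b=O(\alpha)$, with constants depending on the data, $\mathcal X$ and $\bar t$ (Appendix A.2).

**Theorem 1.** *Suppose Assumption 1 holds and $\|e_0\|_\infty\le R$. Put $L=R+\sigma$ and $A_p=6\sqrt{\max(p,1)}$. Use the $p$-weighting with a constant learning rate $0<\eta\le\alpha/2$ and*

$$c=\begin{cases}16L^2\alpha^{-1},&p\le1,\\ 32pL^2\alpha^{-2+1/p},&p>1.\end{cases} \tag{6}$$

*Let $B=A_p\,\eta L\,\alpha^{-\gamma(p)}$ and $\delta=2b+\alpha\sigma/4$. If there are at most $C$ spikes and $CB+\delta\le R$, then every update has norm at most $B$, and for all $k\ge C$,*

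$$\boxed{\ \|u_k-u^\star\|_\infty\le\Big(1-\frac{\eta\rho_{\min}}2\Big)^{k-C}R+CB+\delta.\ }$$

The guaranteed rate does not depend on $p$. For $p\in[1/2,1]$, the bound on the updates is smaller by a factor $\sqrt\alpha$ than it is without weighting. For the exact teacher, the bounds involve neither the dimension nor a Lipschitz constant of $v$.

The key step is a maximum principle with a gain. For the exact teacher and $\rho\equiv1$, if $\|e_k\|_\infty\le E$ and $m=|r_k(z)|$, then a clean step gives

$$|e_{k+1}(z)|^2\le E^2-\eta\,w(m)\Big(E^2+\frac\alpha2m^2\Big). \tag{7}$$

A large residual lowers the weight, but the term $\alpha m^2/2$ compensates. From scratch, the weight is also correlated with the noise, and the same term absorbs most of the resulting bias. Without spikes, (7) gives geometric convergence for every $p$ and every $c>0$, since $w(m)\ge w(M)>0$. The choice (6) serves to make the rate large.

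The argument also applies to the Lagrangian objective. With $t'=t-\alpha h$, its finite-difference residual is

$$r=\frac{u(z)-y}{\alpha},\qquad y=\frac{\Phi^\star(\Phi(x,s,t'),t',t)-x}{h}. \tag{8}$$

**Corollary 1.** *Let $v$ be $\Lambda$-Lipschitz in $x$. Then Theorem 1 holds for (8) with $\sigma=b=0$, in the norm $\sup_z\exp(\Lambda(1-h))|e(z)|$, and with $B$ multiplied by $\exp(\Lambda)$.*

### 3.3 The optimal exponents

A weighting *succeeds in $K$ steps* if $\|e_K\|_\infty\le R/2$ for every initialization with $\|e_0\|_\infty\le R$ and every choice of at most $C$ spikes. Let $K_p$ be the least $K$ for which some $p$-weighting succeeds. Let $K_\star$ be the least $K$ over all weightings. The weighting may be tuned to $\alpha$, $R$, $C$ and $v$.

**Theorem 2.** *Let $d\ge2$ and $\rho\equiv1$, and use the exact teacher for any velocity field. For all $\alpha\in(0,1/2]$, $p\ge0$ and integers $C\ge0$,*

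$$\boxed{\ K_p\asymp\frac1\alpha+\frac{C}{\alpha^{\gamma(p)}},\qquad K_\star\asymp\frac1\alpha+\frac{C}{\sqrt\alpha}.\ } \tag{9}$$

*The constants depend only on $p$ in the first estimate and are absolute in the second. Hence $K_p/K_\star$ is bounded uniformly in $\alpha$ and $C$ if and only if $1/2\le p\le1$.*

*If there are no spikes, but the weighting must satisfy $B_k\le\bar B$ for all $k$, then (9) holds with $R/\bar B$ in place of $C$.*

**Comments on Theorem 2.** Every weighting needs order $1/\alpha$ steps, even on clean targets. The exponents in $[1/2,1]$ keep this speed with as many as $\alpha^{-1/2}$ spikes. With that many spikes, unweighted training needs order $\alpha^{-3/2}$ steps under every learning rate schedule.

Both endpoints can be read from (7). A residual of size $m$ causes a move proportional to $m\,w(m)$, and progress proportional to $w(m)(R^2+\alpha m^2)$. Progress per unit of movement is smallest at $m_\star=R/\sqrt\alpha$, whatever the weight. Beyond $m_\star$, the move stays bounded if $m\,w(m)$ does not grow, which means $p\ge1/2$. Progress is maintained if $m^2w(m)$ does not decay, which means $p\le1$.

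The lower bounds use errors that rotate in a plane as a function of $\log h$. Their residuals have constant norm, so the nonlinear iteration reduces exactly to a scalar recursion.

### 3.4 Shared parameters and the MeanFlow target

Now let $u_\theta$ be a model with parameters $\theta\in\mathbb R^n$. Draw $(s,t)$ uniformly from the triangle and $x$ from $p_s$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the resulting $L^2$ norm and inner product. Let $J_\theta:\mathbb R^n\to L^2$ be the Jacobian. Let $r_\theta$ be either the MeanFlow residual (1) or the residual (2) with the exact teacher. The global normalization of Nath et al. becomes

$$\theta_{k+1}=\theta_k-\kappa_k\big(\|r_{\theta_k}\|\big)\,J_{\theta_k}^*r_{\theta_k}. \tag{10}$$

**Assumption 2 (Stiffness of the model).** There is $\theta^\star$ with $u_{\theta^\star}=u^\star$. For some $\lambda\in(0,1]$ and all $|\theta-\theta^\star|\le2R$, we have $\|J_\theta\|_{\rm op}\le1$ and

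$$2\langle J_\theta(\theta-\theta^\star),r_\theta\rangle\ge\lambda|\theta-\theta^\star|^2+\alpha\|r_\theta\|^2 .$$

For the MeanFlow target, $\alpha\in(0,1/2]$ is now a property of the model: it is a safe step size for unweighted training. Let $\mathcal B$ be the space of fields that are locally Lipschitz along trajectories and have finite norm $\|e\|_\infty+\|hD_ve\|_\infty$. Appendix A.4 verifies Assumption 2 in three cases.

- For (2), it holds for every linear model $u_\theta=u^\star+J(\theta-\theta^\star)$ with $\lambda I\preceq J^*J\preceq I$.
- For (1), it holds for every such model with features in $\mathcal B$, with $\lambda/2$ in place of $\lambda$ and some $\alpha>0$.
- For (1), it holds near $\theta^\star$, after rescaling $\theta$, whenever $\theta\mapsto u_\theta-u^\star$ is $C^1$ into $\mathcal B$, vanishes at $\theta^\star$, and has $J_{\theta^\star}$ injective.

A spike now replaces $r_{\theta_k}$ by any field of $L^2$ norm at most $M$. A weighting succeeds if $|\theta_0-\theta^\star|\le R$ implies $|\theta_K-\theta^\star|\le R/2$, for every model satisfying Assumption 2 with the given $\alpha,\lambda$ and every choice of at most $C$ spikes.

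**Theorem 3.** *Under Assumption 2, take $L=R$, $\eta\le\alpha/2$, and $c,B$ as in Theorem 1. If $|\theta_0-\theta^\star|\le R$ and there are at most $C\le R/B$ spikes, then for all $k\ge C$,*

$$\|u_{\theta_k}-u^\star\|\le|\theta_k-\theta^\star|\le(1-\eta\lambda/2)^{k-C}R+CB .$$

*For $d\ge2$ and either target, all conclusions of Theorem 2 hold for (10), with constants that also depend on $\lambda$. In particular, the optimal exponents are exactly $1/2\le p\le1$.*

Global normalization does not give the uniform protection of Theorem 2. In the functional setting, errors and spikes confined to one value of $t$ have zero $L^2$ norm. They see only the schedule $\kappa_k(0)$, so the lower bound for $p=0$ applies to them.

### 3.5 Two obstructions

Theorem 1 uses a finite difference, and Theorem 3 uses a global weight. The next result explains both restrictions.

**Proposition 1.** *Consider the MeanFlow residual (1), with $v$ smooth and $\bar t=1$.*

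*(a) For every smooth $G:\mathbb R^d\to\mathbb R^d$ there is a smooth $u_0$ with the following property. Every iteration $u_{k+1}=u_k-W_k\,r^{\rm MF}(u_k)$ with smooth scalar fields $W_k$ satisfies $\Phi_k(\cdot,0,1)=G\circ\Phi^\star(\cdot,0,1)$ for all $k$.*

*(b) For all $p,c,R>0$ there are a one-parameter linear model containing $u^\star$ and an initialization with $\|e_0\|_\infty\le R$ from which gradient descent with per-sample weights diverges, for every constant positive learning rate.*

By (a), no normalization makes functional gradient descent converge from all smooth initializations when the derivative is exact. In particular, the growth hypothesis in Theorem 4 of Nath et al. cannot simply be removed.

## 4 Related work

**Flow map dynamics.** Shen et al. (2026) and Nath et al. (2026) solve the unweighted functional gradient flow in closed form. The latter is the closest work to ours. We take from it the question, the use of bounded updates as a criterion, and the energy identity in Appendix A.4. Its divergence example uses real powers of $h$, and our lower bounds use complex ones. Wang et al. (2026) give finite-sample Wasserstein bounds for unweighted MeanFlow with a spline model, in terms of an optimization gap. None of these works bounds the training time as a function of $p$.

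**Robust weights.** Lu and Song (2025) normalize the tangent in consistency training. In reinforcement learning, Patterson et al. (2022) study Huber versions of the Bellman error, and Cayci and Eryilmaz (2023) analyze gradient clipping for temporal-difference learning with heavy-tailed rewards. Our $B_k$ is an analogue of the gross-error sensitivity of Hampel (1974). A budget of corrupted rounds is a standard model in online learning (Lykouris et al., 2018).

**Fixed-point iterations.** With the exact teacher, (5) is a Krasnosel'skii–Mann iteration whose relaxation depends on the local residual. The convexity identity behind (7) is classical (Bauschke and Combettes, 2017), and rotations are standard test cases for such iterations (see Cortild and Peypouquet, 2024). The $L^2$ contraction in Appendix A.4 follows the on-policy argument of Tsitsiklis and Van Roy (1997). To our knowledge, the exponent $\gamma(p)$ and the optimality of $[1/2,1]$ are new.

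## 5 Comparison with experiments

We ran no new experiments. The table sets $\gamma(p)$ beside the mean one-step FIDs in Table 1 of Nath et al. (2026).

| $p$ | 0 | 0.25 | **0.5** | **0.75** | **1** | 1.25 | 1.5 |
|---|---|---|---|---|---|---|---|
| $\gamma(p)$ | 1 | 0.75 | **0.5** | **0.5** | **0.5** | 0.6 | 0.67 |
| CIFAR-10 | 10.62 | 6.81 | **5.51** | **5.46** | **5.61** | 5.93 | 6.32 |
| FFHQ | 15.38 | 10.92 | **8.93** | **8.67** | **10.11** | 12.70 | 20.25 |

**Comments on the table.** On both datasets, the three best exponents are the three that minimize $\gamma$. On CIFAR-10, the other four are also ordered as $\gamma$ orders them. That finer ordering fails on FFHQ, and $p=1.25$ is competitive on CIFAR-10 with two or four sampling steps. These runs use Adam, a fixed $c$, and per-sample weights on a U-Net, so they lie outside our hypotheses. The agreement is evidence for the mechanism, but it does not follow from the theorems.

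## 6 Conclusion

Adaptive weighting must limit the effect of a large residual while still correcting it. The first requirement gives $p\ge1/2$ and the second gives $p\le1$. We have shown that exactly these exponents attain the best worst-case training time among all nonincreasing weights. The proof also gives a scale for the constant, $c\asymp R^2/\alpha$.

**Limitations and future directions.** Our bounds are worst-case over initializations and spikes, and they use population gradients. The lower bounds do not cover momentum or weights that depend on past residuals. For $p>1$, they assume that $c$ is fixed during training. Theorem 3 assumes that the model contains $u^\star$, and for nonlinear models we verify its hypothesis only locally. By Proposition 1(b), a guarantee for per-sample weights on a network must use some structure of that network. Finding such structure remains open.

## References

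- H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
- N. Boffi, M. Albergo and E. Vanden-Eijnden. How to build a consistency model: learning flow maps via self-distillation. NeurIPS, 2025.
- S. Cayci and A. Eryilmaz. Provably robust temporal difference learning for heavy-tailed rewards. arXiv:2306.11455, 2023.
- D. Cortild and J. Peypouquet. Krasnoselskii–Mann iterations: inertia, perturbations and approximation. arXiv:2401.16870, 2024.
- Z. Geng, M. Deng, X. Bai, J. Z. Kolter and K. He. Mean flows for one-step generative modeling. NeurIPS, 2025.
- F. Hampel. The influence curve and its role in robust estimation. *JASA*, 1974.
- Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel and M. Le. Flow matching for generative modeling. ICLR, 2023.
- C. Lu and Y. Song. Simplifying, stabilizing and scaling continuous-time consistency models. ICLR, 2025.
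- T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
- I. Nath, T. Stanic, A. J. Bose, G. Gidel and Q. Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674, 2026.
- A. Patterson, V. Liao and M. White. Robust losses for learning value functions. arXiv:2205.08464, 2022.
- M. Shen, M. Goldstein, Z. Wang, A. Puli and R. Ranganath. How I learned to stop worrying and love StopGrads. arXiv:2609.16222, 2026.
- Y. Song and P. Dhariwal. Improved techniques for training consistency models. ICLR, 2024.
- Y. Song, P. Dhariwal, M. Chen and I. Sutskever. Consistency models. ICML, 2023.
- J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automatic Control*, 1997.
- X. Wang, Y. Wang and L. Zhu. An end-to-end error analysis of MeanFlow for one-step generative modeling. arXiv:2612.42909, 2026.
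- H. Zhang et al. AlphaFlow: understanding and improving MeanFlow models. arXiv:2510.20771, 2025.

## A Main proofs

### A.1 One-step estimates

**Lemma 1.** *Let $c$ be given by (6). For $0\le m\le4L/\alpha$,*

$$\frac1{w(m)}\le1+\frac{\alpha m^2}{16L^2},\qquad m\,w(m)\le A_pL\,\alpha^{-\gamma(p)} .$$

*Proof.* For $p\le1$, the first bound is $(1+x)^p\le1+x$.

For $p>1$, its left side is convex in $m^2$, its right side is affine in $m^2$, and they agree at $0$. So it suffices to check $m=4L/\alpha$. With $y=\alpha^{-1/p}\ge1$, the claim there is $1+y/(2p)\le X$, where $X=(1+y^p)^{1/p}$. We have $X\ge2^{1/p}$ and $X\ge y$. Also $1-2^{-x}\ge x/2$ on $[0,1]$, by concavity. Therefore

$$X-1\ge(1-2^{-1/p})X\ge\frac y{2p}.$$

For the second bound, if $p\ge1/2$ then $m\,w(m)\le\sqrt c\le A_pL\alpha^{-\gamma(p)}$. If $p<1/2$ then $m\,w(m)\le m^{1-2p}c^p\le4L\alpha^{p-1}$. ∎

**Lemma 2.** *Let $0<E\le2R$ and $0\le a\le\alpha/2$. Let $e\in\mathbb R^d$ satisfy $|e|\le E$. Let $\tilde e$ and $r^\star$ be random vectors with $|\tilde e|\le(1-\alpha)E$, $|r^\star|\le\sigma$ and $|\mathbb Er^\star|\le b$. Put $q=(e-\tilde e)/\alpha$ and $r=q+r^\star$. With $c$ as in (6),*

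$$\big|e-a\,\mathbb E[w(|r|)\,r]\big|\le E-\frac a2(E-\delta).$$

*Proof.* Write $w=w(|r|)$ and $\beta=aw/\alpha\in[0,1/2]$. Then $e-awq=(1-\beta)e+\beta\tilde e$, so

$$\begin{aligned}|e-awq|^2&=(1-\beta)|e|^2+\beta|\tilde e|^2-\beta(1-\beta)\alpha^2|q|^2\\&\le E^2-aw\Big(E^2+\frac\alpha2|q|^2\Big).\end{aligned}$$

This holds for every $c$ and $E$, and it proves (7). Since $\sqrt{E^2-x}\le E-x/(2E)$,

$$|e-awq|\le E-\frac{awE}2-\frac{aw\alpha|q|^2}{4E}.$$

Also $|\mathbb E[wr^\star]|\le b+\sigma\,\mathbb E[1-w]$. By Jensen's inequality and $E/2+\sigma\le L$,

$$\big|e-a\,\mathbb E[wr]\big|\le E-\frac{aE}2+ab+a\,\mathbb E\Big[L(1-w)-\frac{w\alpha|q|^2}{4E}\Big]. \tag{11}$$

We have $|r|\le4L/\alpha$, so Lemma 1 gives $1-w\le w\alpha|r|^2/(16L^2)$. Using $|r|^2\le2|q|^2+2\sigma^2$, and then $E\le2L$ and $\sigma\le L$,

$$L(1-w)\le\frac{w\alpha(|q|^2+\sigma^2)}{8L}\le\frac{w\alpha|q|^2}{4E}+\frac{\alpha\sigma}8 .$$

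Substituting into (11) proves the lemma. ∎

### A.2 Convergence

*Proof of Theorem 1.* Let $C_k$ be the number of spikes among the first $k$ steps. Put $\zeta=1-\eta\rho_{\min}/2$ and

$$E_k=\zeta^{k-C_k}R+C_kB+\delta .$$

Then $\delta<E_k\le2R$. We prove $\|e_k\|_\infty\le E_k$ by induction. It holds for $k=0$.

If it holds at step $k$, the residual used at that step has norm at most $4L/\alpha$, whether the step is clean or a spike. By Lemma 1 the update has norm at most $B$. This settles the case of a spike.

At a clean step, apply Lemma 2 at each $z$, with $E=E_k$, $a=\eta\rho(z)$ and $\tilde e=(1-\alpha)e_k(z')$. It gives

$$\|e_{k+1}\|_\infty\le\delta+\zeta(E_k-\delta)\le E_{k+1}.\qquad∎$$

*Assumption 1 from scratch.* The point $x+\alpha hV$ is a convex combination of $x$ and $x_1$, so it lies in the ball $\mathcal X$. The law of $x_1$ given $x_s=x$ is the data law tilted by

$$\exp\Big(\frac{s\,x\cdot x_1-s^2|x_1|^2/2}{(1-s)^2}\Big).$$

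The data are bounded, so $v$ is smooth with linear growth on $\mathbb R^d\times[0,\bar t]$, and $\Phi^\star$ is smooth. On $\mathcal Z$, the vector $V$ and the first two derivatives of $\Phi^\star$ are bounded. Taylor's formula and $D_v\Phi^\star=0$ give, uniformly,

$$r^\star=\frac{\Phi^\star(z)-\Phi^\star(z')}{\alpha h}=-\nabla_x\Phi^\star(z)\,(V-v)+O(\alpha).$$

Since $\mathbb E[V\mid z]=v$, we obtain $\sigma=O(1)$ and $b=O(\alpha)$. ∎

*Proof of Corollary 1.* Suppose the weighted norm of $e$ is at most $E\le2R$, and put $E_z=E\exp(-\Lambda(1-h))$. The residual (8) equals $(e(z)-\tilde e)/\alpha$, where $\tilde e=y-u^\star(z)$. By Grönwall's inequality, $\Phi^\star(\cdot,t',t)$ is $\exp(\Lambda\alpha h)$-Lipschitz. Since $t'-s=(1-\alpha)h$,

$$|\tilde e|\le\exp(\Lambda\alpha h)(1-\alpha)|e(x,s,t')|\le(1-\alpha)E_z .$$

Lemma 2, with $E_z$ in place of $E$, bounds the weighted norm after a clean step by $\zeta E$. Each update has weighted norm at most $\exp(\Lambda)B$. The induction above now applies. ∎

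### A.3 The optimal exponents

**Reduction to a scalar recursion.** The circle $\{\mu\in\mathbb C:|1-\alpha\mu|=1-\alpha\}$ contains $1$ and $(2-\alpha)/\alpha$. So for each $\nu\in[1,1/\alpha]$ it contains a point $\mu$ with $|\mu|=\nu$. Expanding the equation of the circle gives

$$2\operatorname{Re}\mu=2-\alpha+\alpha\nu^2. \tag{12}$$

Choose $\omega\in\mathbb R$ with $(1-\alpha)^{1+i\omega}=1-\alpha\mu$. Identify a plane in $\mathbb R^d$ with $\mathbb C$, and set $\phi(z)=h^{i\omega}$. Then $|\phi|\equiv1$.

The map $z\mapsto z'$ multiplies $h$ by $1-\alpha$. By (3), the error $e_k=a_k\phi$ therefore has residual $\mu a_k\phi$, for every velocity field. A spike with residual $-m\phi$ adds $m\kappa_k(m)$ to $a_k$, and by continuity this can be any number in $[0,B_k]$. Thus (5) contains the recursion

$$a_{k+1}=\begin{cases}\big(1-\mu\,\kappa_k(\nu|a_k|)\big)a_k&\text{at a clean step},\\ a_k+\beta_k,\ \text{ for any chosen }\beta_k\in[0,B_k],&\text{at a spike}.\end{cases} \tag{13}$$

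The oscillation of $\phi$ at $h=0$ plays no role. The value of $e_K$ at $h=\bar t$ depends only on the region $h\ge(1-\alpha)^K\bar t$, so $\phi$ may be cut off smoothly below it.

**Lemma 3.** *Suppose a weighting gives $|a_K|\le R/2$ in (13) for all $\nu\in[1,1/\alpha]$, all $|a_0|\le R$, and all choices of at most $C$ spikes. Then $K\ge1/(3\alpha)$. Suppose in addition that some $\nu\in[1,1/\alpha]$ and $\Gamma>0$ satisfy*

$$(2+\alpha\nu^2)\,\kappa_k(\nu R/2)\le\Gamma B_k/R\qquad\text{for all }k. \tag{14}$$

*Then $\sum_{k<K}B_k\ge R/\Gamma$ and $K\ge C/(2\Gamma)$.*

*Proof.* **Step 1: the bound $1/(3\alpha)$.** Take $\nu=\alpha^{-1/2}$, $a_0=R$ and no spikes. For every real $\kappa$,

$$|1-\kappa\mu|^2\ge1-(\operatorname{Re}\mu)^2/\nu^2\ge0 .$$

By (12), $(\operatorname{Re}\mu)^2/\nu^2\le9\alpha/4$. Bernoulli's inequality gives $1/4\ge|a_K|^2/R^2\ge1-9\alpha K/4$, so $K\ge1/(3\alpha)$.

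**Step 2: the cost of removing an error.** From now on, take $\nu$ as in (14). We claim that if $|a_j|=R$, all steps from $j$ onward are clean, and $|a_K|\le R/2$, then

$$\sum_{j\le k<K}B_k\ge R/\Gamma. \tag{15}$$

Let $l>j$ be the first index with $|a_l|\le R/2$. For $j\le k<l$, monotonicity of $\kappa_k$ gives

$$|a_{k+1}|\ge(1-x_k)|a_k|,\qquad x_k=\kappa_k(\nu R/2)\operatorname{Re}\mu\ge0 .$$

If $\sum_{j\le k<l}x_k<1/2$, then $|a_l|\ge R(1-\sum x_k)>R/2$, a contradiction. By (12) and (14), $x_k\le\Gamma B_k/(2R)$, and (15) follows. The case $j=0$ is the stated bound on $\sum_{k<K}B_k$.

**Step 3: spikes.** Let $C\ge1$. We have $K>C$, since otherwise spikes with $\beta_k=0$ keep $a_K=a_0=R$. Split the $K$ steps into $\lceil K/C\rceil\le2K/C$ consecutive blocks of at most $C$ steps. Call a block *heavy* if its values $B_k$ sum to at least $R$.

If no block is heavy, take $a_0=R$, $j=0$ and no spikes. Otherwise take $a_0=0$, which clean steps leave unchanged. Make every step of the last heavy block a spike, with the $\beta_k$ summing to $R$. Then $a_j=R$, where $j$ is the index just after that block.

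In both cases (15) holds, and no block from $j$ onward is heavy. Hence $R/\Gamma\le2RK/C$. ∎

**Lemma 4.** *Condition (14) holds for some $\nu$, with $\Gamma=6\sqrt\alpha$ for every weighting. For a $p$-weighting, it holds with $\Gamma=6\alpha^{1-p}$ if $p<1/2$, and with $\Gamma=3\cdot8^p\alpha^{\gamma(p)}$ if $p>1$.*

*Proof.* We use $\kappa_k(m)\le B_k/m$ for $0<m\le M$.

*Any weighting.* Take $\nu=\alpha^{-1/2}$ and $m=\nu R/2$. Then $2+\alpha\nu^2=3$ and $\kappa_k(m)\le2\sqrt\alpha\,B_k/R$.

*The case $p<1/2$.* Take the same $\nu$ and $m$. The function $x\mapsto x^{2p}w(x)$ is nondecreasing, and $M/m=4/\sqrt\alpha$. So

$$\kappa_k(m)\le(M/m)^{2p}\,\kappa_k(M)\le4\alpha^{-p}\,\frac{B_k}M=2\alpha^{1-p}\,\frac{B_k}R .$$

*The case $p>1$.* Put $m_0=R\alpha^{-\gamma(p)}\le M$, so that $\kappa_k(m_0)\le\alpha^{\gamma(p)}B_k/R$.

If $c\ge m_0^2$, take $\nu=1$. Then $2+\alpha\nu^2\le3$ and $\kappa_k(R/2)\le\kappa_k(0)\le2^p\kappa_k(m_0)$.

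If $c<m_0^2$, take $\nu=1/\alpha$ and $m=R/(2\alpha)$. Then $2+\alpha\nu^2\le3/\alpha$. Since $2-2\gamma(p)=1/p$,

$$\frac{w(m)}{w(m_0)}=\Big(\frac{c+m_0^2}{c+m^2}\Big)^p\le\Big(\frac{2m_0^2}{m^2}\Big)^p=8^p\alpha .$$

In both cases (14) holds with the stated $\Gamma$. ∎

*Proof of Theorem 2.* A successful weighting satisfies the hypothesis of Lemma 3, so Lemmas 3 and 4 give the lower bounds in (9). Under the cap $B_k\le\bar B$, they give $K\ge1/(3\alpha)$ and $K\ge R/(\Gamma\bar B)$.

For the upper bounds, apply Theorem 1 with $L=R$, $\delta=0$ and

$$\eta=\min\Big\{\frac\alpha2,\ \frac{\alpha^{\gamma(p)}}{4A_pC}\Big\},\qquad K=C+\lceil3/\eta\rceil,$$

where $\eta=\alpha/2$ if $C=0$. Then $CB\le R/4$ and $(1-\eta/2)^{K-C}\le\exp(-3/2)<1/4$. So the weighting succeeds, with

$$K\le C+1+6\alpha^{-1}+12A_pC\alpha^{-\gamma(p)}.$$

Under the cap, use $C=0$ and $\eta=\min\{\alpha/2,\ \bar B\alpha^{\gamma(p)}/(A_pR)\}$, for which $B_k\le B\le\bar B$. Finally, $K_\star\le K_1$. ∎

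### A.4 Shared parameters

*Proof of Theorem 3.* Let $D=|\theta_k-\theta^\star|\le2R$ and $m=\|r_{\theta_k}\|$. Assumption 2 and Cauchy–Schwarz give $m\le2D/\alpha\le4R/\alpha$. At a clean step, with $\kappa=\eta w(m)\le\alpha/2$,

$$\begin{aligned}|\theta_{k+1}-\theta^\star|^2&\le D^2-\kappa(\lambda D^2+\alpha m^2)+\kappa^2m^2\\&\le D^2-\eta\lambda D^2\,w(m)\Big(1+\frac{\alpha m^2}{16R^2}\Big)\\&\le(1-\eta\lambda)D^2 .\end{aligned}$$

The second line uses $\lambda D^2\le4R^2$, and the third uses Lemma 1. So a clean step multiplies $D$ by at most $1-\eta\lambda/2$. A spike moves $\theta$ by at most $B$. The induction of Theorem 1 gives the bound on $|\theta_k-\theta^\star|$, and $\|J_\theta\|_{\rm op}\le1$ gives the bound on $u_{\theta_k}$. The upper bounds on training time follow as before, with $K=C+\lceil3/(\eta\lambda)\rceil$.

For the lower bounds, take $\mu$ as in (12), and the model $u_\theta=u^\star+\theta\phi$ with $\theta\in\mathbb C\cong\mathbb R^2$. For the target (2), use $\phi=h^{i\omega}$. For the target (1), use $\phi=h^{\mu-1}/\|h^{\mu-1}\|$. This field lies in $\mathcal B$ because $\operatorname{Re}\mu\ge1$, and it satisfies $\phi-hD_v\phi=\mu\phi$.

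In both cases $J$ is an isometry and $r_\theta=\mu\theta\phi$. By (12), Assumption 2 holds for every $\lambda\le1$. With spikes $-m\phi$, the iteration (10) is exactly (13). Lemmas 3 and 4 finish the proof. ∎

*Verification of Assumption 2.* For (2) with the exact teacher, the spatial coordinate of $z'$ has law $p_{s'}$, where $s'=s+\alpha h$. At fixed $t$ we have $ds'=(1-\alpha)\,ds$. Therefore

$$\|e-\alpha r\|^2=(1-\alpha)^2\,\mathbb E|e(z')|^2\le(1-\alpha)\|e\|^2 .$$

Expanding gives $2\langle e,r\rangle\ge\|e\|^2+\alpha\|r\|^2$. This proves the first case.

For (1) and $e\in\mathcal B$, we have $2e\cdot r=|e|^2-D_v(h|e|^2)$. Integrate in $s$ along trajectories, as in Nath et al. (2026). The boundary term vanishes at $s=t$ and is nonnegative at $s=0$, so $2\langle e,r\rangle\ge\|e\|^2$. A linear model with features in $\mathcal B$ has $\|r_\theta\|\le\Omega D$ for some $\Omega\ge1$, where $D=|\theta-\theta^\star|$. Hence

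$$2\langle e,r\rangle\ge\lambda D^2\ge\frac\lambda2D^2+\frac{\lambda}{2\Omega^2}\|r\|^2 .$$

This proves the second case.

In the third case, the left side of Assumption 2 differs from that of the linearized model by $o(D^2)$, and $\|r_\theta\|=O(D)$. The second case then gives the claim on a small ball, with smaller constants. ∎

### A.5 Counterexamples

*Proof of Proposition 1(a).* Let $\chi$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,1]$. Set

$$u_0=u^\star+\chi(h)\,\frac{G(\Phi^\star)-\Phi^\star}h .$$

On the relatively open set $U=\{h>1/2\}$ we have $\Phi_0=G\circ\Phi^\star$. If $\Phi_k=G\circ\Phi^\star$ on $U$, then $r^{\rm MF}(u_k)=-D_v\Phi_k=0$ there. So $u_{k+1}=u_k$ on $U$, and the claim follows by induction. ∎

*Proof of Proposition 1(b).* Put $\theta_0=R/2$, and choose $\varepsilon\in(0,1/4]$ with $\big(\varepsilon^2(1+c/\theta_0^2)\big)^p\le1/32$. Let $g$ equal $0$ on $(0,1/2]$, equal $1/\varepsilon$ on $(1/2,1/2+\varepsilon]$, and equal $-1$ on $(1/2+\varepsilon,1]$. Put $f(y)=y^{-1}\int_0^yg$. Then $0\le f\le2$, and $f\ge1/2$ on the third interval.

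For a unit vector $\xi$, take $u_\theta=u^\star+\theta f(h/t)\,\xi$. Its residual is $\theta g(h/t)\,\xi$, and $h/t$ is uniform on $(0,1]$ under the sampling law of Section 3.4. The per-sample weighted gradient at $\theta>0$ is

$$F(\theta)=\theta\int_0^1f\,g\,w(\theta|g|)\,dy\le\theta\Big(2w(\theta/\varepsilon)-\frac18w(\theta)\Big).$$

For $\theta\ge\theta_0$,

$$\frac{w(\theta/\varepsilon)}{w(\theta)}\le\big(\varepsilon^2(1+c/\theta^2)\big)^p\le\frac1{32}.$$

Hence $\theta_{k+1}=\theta_k-\eta F(\theta_k)\ge\theta_k\big(1+\eta\,w(\theta_k)/16\big)$. The sequence increases and cannot have a finite limit, so $\theta_k\to\infty$. ∎
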